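\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Erl}{\mathrm{Erl}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\hPhi}{\widehat{\Phi}_{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\xrightarrow{\ d\ }}

\title{Blocking Phases of Insensitive Load Balancing\\
through Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Insensitive load balancing sends each job to a server with probability
proportional to the free room in its buffer. For $n$ identical processor
sharing servers with a fixed buffer depth $\theta$ and Poisson arrivals of
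rate $n\rho$, Jonckheere and Prabhu found three stationary phases as
$n\to\infty$. For fixed $\rho<1$, blocking is exponentially rare and the
occupancy has Gaussian deviations. For $1-\rho=O(n^{-\theta/(\theta+1)})$,
blocking is of order $n^{-\theta/(\theta+1)}$, and at $\rho=1$ the number of
servers with free room is of order $n^{\theta/(\theta+1)}$. For fixed
$\rho>1$, this number has a geometric limit.

We give one short proof for all three phases, with exact constants, three of
which correct the formulas of the original preprint. The servers are
independent given a single real random variable, and the logarithmic
derivative of its density is an affine function of Erlang's loss formula.
Since that formula is increasing, one application of dominated convergence
gives the three limits of this variable. The blocking probability is read from
its density, and the deviations follow from the ordinary limit theorems for
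independent trials. The same proof gives the joint limit of all occupancy
levels in the critical window, whose orders of magnitude were conjectured in
that preprint.

\medskip\noindent
\textbf{Keywords}: Insensitive load balancing, blocking probability,
conditional independence, Erlang formula, QED regime.
\end{abstract}

\section{Introduction}

A dispatcher that looks at the queues before routing a job makes the servers
dependent. This dependence is what improves performance, and it is also the
obstacle to computing it. When buffers are finite, the first quantity one wants
is the probability that a job is lost, and exact asymptotics for it are known
for few dynamic policies.

One line of research lets the number of servers grow, so that the dependence
fades. It goes back to the analysis of power-of-$d$ routing in \cite{VDK,Mit}
and is surveyed in \cite{survey}. For a single pool of servers, the loads at
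which congestion sets in were identified in \cite{Jag} for the loss model and
in \cite{HW} for the delay model, in what is now called the Quality and
Efficiency Driven (QED) regime.

Another line of research chooses the routing so that the system is reversible.
The stationary law is then explicit and, under processor sharing, depends only
on the mean of the job sizes. The policy studied here was introduced with this
aim in \cite{BJP}. It can be described by a closed network of tokens
\cite{Comte}, a description used in \cite{BC} to size the buffers of finite
heterogeneous clusters.

Jonckheere and Prabhu \cite{JP} brought the two lines together. Their main
result is a phase diagram, which gives the blocking probability and the
deviations of the occupancy below, at and above the critical load
\cite[Theorems 5--10]{JP}. (All numbers and comments refer to the arXiv
version; we have not compared it with the journal version.) The phases are
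treated separately there. For blocking, the proofs use Laplace's method with a
log-concavity theorem for the incomplete gamma function, a Taylor expansion
under the integral sign, and Erd\'elyi's expansion theorem. For the deviations,
they expand the stationary probabilities by Stirling's formula and pass from
local to global limits by a variant of Scheff\'e's lemma. We know of no later
proof.

\subsection*{Contributions}

We prove the whole phase diagram, for every fixed $\theta\ge1$, from two facts.
First, the servers are i.i.d.\ given one random variable $T$
(Theorem~\ref{th:mix}). Second, the density $f$ of $T$ satisfies
\[
 f(0)=n\rho B,\qquad -f'(t)/f(t)=n\big(\rho-1+\Erl(t)\big),
\]
where $B$ is the blocking probability and $\Erl$ is Erlang's formula for
$\theta$ lines. The three phases correspond to $\rho-1+\Erl$ having an interior
zero, vanishing at the origin, or staying positive. One lemma covers them all,
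and its proof uses only that $\Erl$ is increasing.

The gain is largest for the deviations. The multivariate local limit analysis
disappears: once $T$ is fixed, we need only the classical central limit theorem
below the critical load and Chebyshev's inequality at it. None of the
asymptotic tools listed above is used, nor is any result of \cite{JP}.

The argument also gives the joint limit of all occupancy levels throughout the
critical window (Theorem~\ref{th:devcrit}). This confirms the orders of
magnitude conjectured in \cite[Section 6]{JP}. Three printed formulas of
\cite{JP} need a correction of a sign or a constant, and we prove the corrected
forms (Remark~\ref{rem:corr}). The mean-field dynamics and the large deviation
estimate of \cite[Theorems 2--4]{JP} are separate results, which we do not
revisit.

The ingredients have a history. Replacing a factorial by Euler's integral is
the method of McKenna, Mitra and Ramakrishnan \cite{MMR} for closed networks.
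It is used in the appendix of \cite{JP} to obtain a generating function, which
is equivalent to our mixture formula and from which the blocking probability is
extracted. Treating such an integration variable as a random variable is
familiar from the Curie--Weiss model \cite{EN}, from Poisson embeddings of urn
problems \cite{Holst} and from Bayesian statistics \cite{JLP}. Bounding the
tails of a log-concave function by exponentials is standard too. Our
contribution is to carry out the entire analysis on $T$, so that blocking and
deviations come from the same limit.

\section{Review of the policy and of Erlang's formula}

\emph{Notation.} Vectors are columns, $e_i$ is the $i$th unit vector, $\one$ is
the vector of ones, and $|y|=\sum_i y_i$. We write $x_n\sim y_n$ when
$x_n/y_n\to1$. The integer $\theta\ge1$ is fixed, and limits are taken as
$n\to\infty$ unless stated otherwise. The dependence of $\rho$, $B$, $f$, $T$
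and $N$ on $n$ is not displayed.

There are $n$ processor sharing servers of speed $1$, each with room for
$\theta$ jobs. Jobs have i.i.d.\ sizes of mean $1$ and arrive as a Poisson
process of rate $\lambda=n\rho>0$. Let $y_i\in\{0,\dots,\theta\}$ be the number
of \emph{free} places at server $i$. An arriving job joins server $i$ with
probability $y_i/|y|$, and is lost if $y=0$.

With exponential sizes, the state moves from $y$ to $y-e_i$ at rate
$\lambda y_i/|y|$ if $y_i\geq1$, and moves back at rate $1$. The probability
\begin{equation}\label{eq:pi}
 \pi(y)=B\,\frac{|y|!\,\lambda^{-|y|}}{y_1!\cdots y_n!},
 \qquad y\in\{0,\dots,\theta\}^n,
\end{equation}
satisfies $\pi(y)\lambda y_i/|y|=\pi(y-e_i)$, so it is the stationary law.
Poisson arrivals see time averages, so the normalizing constant $B=\pi(0)$ is
the blocking probability. The stationary law of $y$ is \eqref{eq:pi} for every
job-size distribution of mean $1$ \cite{BJP}. This insensitivity serves only to
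transfer our results, which all concern \eqref{eq:pi}, to general job sizes.

For $t\ge0$, the Poisson law truncated to $\{0,\dots,\theta\}$ and Erlang's
formula are
\[
 p_j(t)=\frac{t^j}{j!\,g(t)},\qquad
 g(t)=\sum_{j=0}^{\theta}\frac{t^j}{j!},\qquad
 \Erl(t)=p_\theta(t).
\]
Since $g\ge g(0)=1$,
\begin{equation}\label{eq:small}
 p_j(t)\le t^j/j!,\qquad\text{and}\qquad p_j(t)\sim t^j/j!\ \text{ as }t\to0.
\end{equation}
Let $m(t)=\sum_j j\,p_j(t)$. Differentiation gives the classical identities
\begin{equation}\label{eq:diff}
 g'/g=1-\Erl,\qquad m(t)=t\big(1-\Erl(t)\big),\qquad
 t\,p_j'(t)=\big(j-m(t)\big)p_j(t).
\end{equation}
Finally, $1/\Erl(t)=\sum_{j=0}^{\theta}(\theta!/j!)\,t^{j-\theta}$ has a
negative derivative. Hence $\Erl'>0$ on $(0,\infty)$, and $\Erl$ increases from
$0$ to $1$.

\section{Conditional independence and preliminary results}

Let $Y$ have law $\pi$. Let $N_j$ be the number of servers with $j$ free
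places, and $N=(N_1,\dots,N_\theta)^\top$. In the notation of \cite{JP},
$N_j=S^{(n)}_{\theta-j}(\infty)$. Put $R(t)=\log g(t)-\rho t$.

\begin{theorem}\label{th:mix}
The function $f(t)=\lambda B\,e^{nR(t)}$ is a probability density on
$[0,\infty)$. One can construct $Y$ together with a variable $T$ of density $f$
so that, given $T=t$, the variables $Y_1,\dots,Y_n$ are i.i.d.\ with law
$(p_j(t))_{0\le j\le\theta}$. Moreover,
\begin{equation}\label{eq:ode}
 f(0)=\lambda B,\qquad -f'(t)/f(t)=n\big(\rho-1+\Erl(t)\big).
\end{equation}
\end{theorem}

\begin{proof}
Since $k!\,\lambda^{-k}=\int_0^\infty\lambda e^{-\lambda t}t^k\,dt$, formula
\eqref{eq:pi} reads
\[
 \pi(y)=\int_0^\infty\lambda Be^{-\lambda t}\prod_{i=1}^n\frac{t^{y_i}}{y_i!}\,dt
       =\int_0^\infty f(t)\prod_{i=1}^n p_{y_i}(t)\,dt .
\]
This is the required mixture, and summing over $y$ gives $\int f=1$. The first
identity in \eqref{eq:diff} gives \eqref{eq:ode}.
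\end{proof}

\section{Three limits for the mixing variable}

Given a centre $t_n\ge0$ and a scale $\delta_n>0$, set
\[
 U_n=\frac{T-t_n}{\delta_n},\qquad
 h_n(u)=n\delta_n\big(\rho-1+\Erl(t_n+\delta_nu)\big)
 \quad\text{for }u\ge-t_n/\delta_n .
\]
We use two cases. Either $t_n=0$ for all $n$, and we put $I=[0,\infty)$; or
$t_n/\delta_n\to\infty$, and we put $I=\R$.

\begin{lemma}\label{lem}
Suppose that $h_n\to h$ pointwise on $I$. Suppose also that, for some $b>0$, we
have $h(b)>0$ and, if $I=\R$, $h(-b)<0$. Let $w(u)=\exp(-\int_0^u h)$, and let
$U$ have density proportional to $w$ on $I$. Then:
\begin{enumerate}
\item[(i)] $\delta_nf(t_n)\to1/\int_Iw$.
\item[(ii)] $\E\varphi_n(U_n)\to\E\varphi(U)$ whenever $\varphi_n\to\varphi$
pointwise on $I$ and the measurable functions $\varphi_n$ are bounded in
absolute value by a common polynomial.
\item[(iii)] If, for each $u\in I$, the law of a random vector $Z_n$ given
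$U_n=u$ converges weakly to $\nu_u$, then the law of $Z_n$ converges weakly to
$\int\nu_u\,\P(U\in du)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $U_n$ has density $\delta_nf(t_n)\,w_n$, where
$w_n(u)=\exp(-\int_0^uh_n)$ for $u\ge-t_n/\delta_n$ and $w_n(u)=0$ otherwise.
Each $h_n$ is increasing, so on a compact interval it lies between its values
at the two ends. Bounded convergence therefore gives $w_n\to w$ on $I$.

Monotonicity also gives $K,\varepsilon>0$ such that, for large $n$ and wherever
$h_n$ is defined, $|h_n|\le K$ on $[-b,b]$, $h_n\ge\varepsilon$ to the right of
$b$, and $h_n\le-\varepsilon$ to the left of $-b$. Hence
\[
 w_n(u)\le e^{Kb-\varepsilon(|u|-b)},\qquad u\in I,
\]
and $\int\varphi_nw_n\to\int_I\varphi w$ by dominated convergence. As
$\delta_nf(t_n)=1/\int w_n$, the choice $\varphi_n=1$ gives (i), and (ii)
follows. For (iii), apply (ii) to $\varphi_n(u)=\E[F(Z_n)\mid U_n=u]$ with $F$
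bounded and continuous.
\end{proof}

We now choose the centre and the scale. For $\rho<1$, define $\gamma>0$ by
$\Erl(\gamma)=1-\rho$. By \eqref{eq:diff},
\begin{equation}\label{eq:kappa}
 m(\gamma)=\rho\gamma,\qquad
 \kappa:=\Erl'(\gamma)=\frac{(1-\rho)(\theta-\rho\gamma)}{\gamma}>0 .
\end{equation}
Since $R'=1-\rho-\Erl$, the point $\gamma$ maximizes $R$, and
$R(\gamma)>R(0)=0$. For $a\in\R$ and $z\ge0$, let
\[
 \hPhi(z;a)=\int_z^\infty\exp\Big(au-\frac{u^{\theta+1}}{(\theta+1)!}\Big)\,du .
\]

\begin{proposition}\label{prop}
Write $\rho=1-a_nn^{-\theta/(\theta+1)}$. Lemma~\ref{lem} applies in each of
the following cases.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcccl}
 & load & $t_n$ & $\delta_n$ & $h(u)$ & law of $U$\\ \hline
(a) & fixed $\rho<1$ & $\gamma$ & $n^{-1/2}$ & $\kappa u$
    & $\mathcal N(0,1/\kappa)$\\
(b) & $a_n\to a\in\R$ & $0$ & $n^{-1/(\theta+1)}$ & $u^\theta/\theta!-a$
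    & $\P(U>z)=\hPhi(z;a)/\hPhi(0;a)$\\
(c) & $a_n\to-\infty$ & $0$ & $1/(\lambda-n)$ & $1$
    & exponential of mean $1$
\end{tabular}
\end{center}
Case (c) includes every fixed $\rho>1$.
\end{proposition}

\begin{proof}
In (a), $h_n(u)=\sqrt n\,\big(\Erl(\gamma+u/\sqrt n)-\Erl(\gamma)\big)\to\kappa u$.
In (b) and (c),
\[
 h_n(u)=(\lambda-n)\delta_n+n\delta_n^{\theta+1}\,
        \frac{u^\theta}{\theta!\,g(\delta_nu)} .
\]
The pair $\big((\lambda-n)\delta_n,\ n\delta_n^{\theta+1}\big)$ equals
$(-a_n,1)$ in (b) and $(1,|a_n|^{-\theta-1})$ in (c), and $\delta_n\to0$ in
both. In all three cases $h$ has the required signs.
\end{proof}

\section{Blocking phases and deviations}

\subsection{The blocking probability}

In each phase, $B$ is obtained from the value of $f$ at the centre.

\begin{theorem}\label{th:sub}
For fixed $\rho\in(0,1)$,
\begin{equation}\label{eq:sub}
 B\sim e^{-nR(\gamma)}\Big(\frac{\alpha}{2\pi n}\Big)^{1/2},
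 \qquad\text{where }\
 \alpha=\frac{1-\rho}{\rho}\Big(\frac{\theta}{\rho\gamma}-1\Big).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem}(i) in case (a) says that
$\sqrt n\,\rho B\,e^{nR(\gamma)}\to(\kappa/2\pi)^{1/2}$, and
$\kappa=\rho^2\alpha$ by \eqref{eq:kappa}.
\end{proof}

\begin{theorem}\label{th:super}
For fixed $\rho>1$, and more generally when
$(\rho-1)n^{\theta/(\theta+1)}\to\infty$,
\[
 B=1-\frac1\rho+\frac{1+o(1)}{\rho\,(\rho-1)^\theta n^\theta}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:ode},
$\lambda B=f(0)=-\int_0^\infty f'=n\big(\rho-1+\E\,\Erl(T)\big)$. In case (c),
apply Lemma~\ref{lem}(ii) to $\varphi_n(u)=\delta_n^{-\theta}\Erl(\delta_nu)$,
which by \eqref{eq:small} is at most $u^\theta/\theta!$ and converges to it.
This gives $\delta_n^{-\theta}\,\E\,\Erl(T)\to\E U^\theta/\theta!=1$.
\end{proof}

The next theorem is the generalized QED regime.

\begin{theorem}\label{th:qed}
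If $\rho=1-a_nn^{-\theta/(\theta+1)}$ and $a_n\to a\in\R$, then
\[
 B\,n^{\theta/(\theta+1)}
 \int_0^\infty\exp\Big(au-\frac{u^{\theta+1}}{(\theta+1)!}\Big)\,du
 \longrightarrow1 .
\]
\end{theorem}

\begin{proof}
This is Lemma~\ref{lem}(i) in case (b), because
$\delta_nf(0)=\rho\,n^{\theta/(\theta+1)}B$ and $\rho\to1$.
\end{proof}

The substitution $v=u^{\theta+1}/(\theta+1)!$ evaluates the integral at $a=0$.

\begin{corollary}\label{cor}
For $\rho=1$,
\[
 1/B\sim\big((\theta+1)!\big)^{1/(\theta+1)}\,
 \Gamma\Big(1+\frac1{\theta+1}\Big)\,n^{\theta/(\theta+1)} .
\]
For $\theta=1$ this is the classical estimate $B\sim(\pi n/2)^{-1/2}$ for the
Erlang loss system.
\end{corollary}

Although the phase diagram does not need it, the same lemma covers the loads
between Theorems~\ref{th:sub} and~\ref{th:qed}. The proof is in
Appendix~\ref{app:gap}.

\begin{proposition}\label{prop:gap}
If $\rho\in(0,1)$ depends on $n$ and $(1-\rho)n^{\theta/(\theta+1)}\to\infty$,
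then \eqref{eq:sub} holds, with $R$, $\gamma$ and $\alpha$ evaluated at the
current load.
\end{proposition}

\begin{remark}\label{rem:corr}
Theorems~\ref{th:sub}, \ref{th:super} and~\ref{th:qed} correspond to Theorems
5, 6 and 7 of \cite{JP}. There are three corrections.
\begin{enumerate}
\item Theorem 7 of \cite{JP} pairs the integral above with
$n\rho=n+an^{1/(\theta+1)}$. That sign would make blocking decrease with the
load, whereas \eqref{eq:pi} shows that it increases. Our sign is the one in the
abstract of \cite{JP}.
\item The second-order term of Theorem 6 of \cite{JP} lacks the factor
$1/\rho$. That theorem must also be read for fixed $\rho$, or under a condition
such as ours. Keeping $n(\rho-1)$ away from $0$ is not enough: for $\rho=1+1/n$
the second-order term is of order $1$, while $B\to0$ by Theorem~\ref{th:qed}.
\item The constant in Corollary 6 of \cite{JP} should be replaced by its
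reciprocal, as in Corollary~\ref{cor}.
\end{enumerate}
\end{remark}

\begin{remark}
Throw balls uniformly into $n$ urns, and let $\tau$ be the number of throws
until some urn holds $\theta+1$ balls. Summing \eqref{eq:pi} over $|y|=k$ gives
$\P(|Y|=k)=B\rho^{-k}\P(\tau>k)$, so $1/B=\E\tau$ when $\rho=1$.
Corollary~\ref{cor} is thus the asymptotic formula of Klamkin and Newman
\cite{KN} for the generalized birthday problem.
\end{remark}

\subsection{Deviations of the occupancy}

Given $T$, the vector $(N_0,\dots,N_\theta)$ is multinomial. Below the critical
load, the multinomial noise and the fluctuation of $T$ have the same order, and
they add up. In the critical window only the fluctuation of $T$ is visible. The
proofs are in Appendix~\ref{app}.

\begin{theorem}\label{th:devsub}
Fix $\rho\in(0,1)$. Let $p=(p_1(\gamma),\dots,p_\theta(\gamma))^\top$ and
$d=(1,\dots,\theta)^\top$. Then
\[
 \frac{N-np}{\sqrt n}\tod\mathcal N(0,\Sigma),\qquad
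 \Sigma^{-1}=g(\gamma)\,\one\one^\top-\frac{dd^\top}{\rho\gamma}+\diag(p)^{-1}.
\]
\end{theorem}

This is \cite[Theorem 8]{JP} with the coordinates in reverse order: in the
notation used there, $\hat p_i=p_{\theta-i}(\gamma)$, $\psi=g(\gamma)$ and
$\theta-\hat c=\rho\gamma$. For $\theta=1$ we have $\gamma=(1-\rho)/\rho$ and
$\Sigma=\rho$.

\begin{theorem}\label{th:devcrit}
Let $\rho=1-a_nn^{-\theta/(\theta+1)}$ with $a_n\to a\in\R$, and let $U$ be as
in Proposition~\ref{prop}(b). Then
\[
 \Big(\frac{N_j}{n^{1-j/(\theta+1)}}\Big)_{1\le j\le\theta}
 \tod\Big(\frac{U^j}{j!}\Big)_{1\le j\le\theta}.
\]
In particular, $\P\big(N_1>z\,n^{\theta/(\theta+1)}\big)\to\hPhi(z;a)/\hPhi(0;a)$
for every $z\ge0$.
\end{theorem}

The last statement, at $\rho=1$, is \cite[Theorem 9]{JP}. The next theorem
gives \cite[Theorem 10]{JP}.

\begin{theorem}\label{th:devsuper}
For fixed $\rho>1$, $N\tod(G,0,\dots,0)^\top$, where
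$\P(G=s)=(1-\rho^{-1})\rho^{-s}$ for $s=0,1,\dots$
\end{theorem}

\section{Engineering consequences and further questions}

\subsubsection*{Dimensioning}

By Theorem~\ref{th:qed}, using $n=\lambda+a\lambda^{1/(\theta+1)}+O(1)$ servers
gives $B\sim\lambda^{-\theta/(\theta+1)}/\hPhi(0;a)$ as $\lambda\to\infty$.
This is the staffing rule of \cite{JP}. The proof adds a guarantee for finite
systems. With the scale of case (b) we have
$h_n(u)\le u^\theta/\theta!-a_n$, so $\int w_n\ge\hPhi(0;a_n)$. Therefore, for
every $n$ and every $\rho=1-a_nn^{-\theta/(\theta+1)}>0$,
\[
 B\le\frac{1}{\rho\,n^{\theta/(\theta+1)}\,\hPhi(0;a_n)} .
\]

\subsubsection*{State information at the critical load}

In the implementation proposed in \cite[Section 6]{JP}, the dispatcher polls
only the servers with at least two free places. The authors conjecture that, at
$\rho=1$, there are $O(n^{(k+1)/(\theta+1)})$ servers with $k$ jobs.
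Theorem~\ref{th:devcrit} with $j=\theta-k$ proves this, in probability. For
$\theta\ge2$, the number of polled servers divided by
$n^{(\theta-1)/(\theta+1)}$ converges in distribution to $U^2/2$.

\subsubsection*{Further questions}

Theorem~\ref{th:mix} holds for all $n$ and $\theta$, but our limits keep
$\theta$ fixed. It would be interesting to follow the critical window when
$\theta$ grows with $n$. The method also depends on the explicit law
\eqref{eq:pi}, and gives no information on sensitive policies such as
join-the-shortest-queue.

\appendix

\section{Proofs of the deviation theorems}\label{app}

\subsection{Proof of Theorem~\ref{th:devsub}}

Use case (a) of Proposition~\ref{prop}. Let $C=\diag(p)-pp^\top$ and
$p'=(p_j'(\gamma))_{1\le j\le\theta}$. Given $U_n=u$, the vector $N$ is a sum
of $n$ bounded i.i.d.\ vectors. Their mean is $p+up'/\sqrt n+O(1/n)$ and their
covariance tends to $C$. By Lindeberg's central limit theorem, the conditional
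law of $(N-np)/\sqrt n$ tends to $\mathcal N(up',C)$. Since $U$ has law
$\mathcal N(0,1/\kappa)$, Lemma~\ref{lem}(iii) gives the limit
$\mathcal N(0,\Sigma)$ with
\[
 \Sigma=C+p'p'^\top/\kappa .
\]

It remains to invert this matrix. By \eqref{eq:diff} and \eqref{eq:kappa},
$Cd=\gamma p'$ and $d^\top Cd=\gamma\,m'(\gamma)=\rho\gamma-\gamma^2\kappa$.
The Sherman--Morrison formula then gives
\[
 \Sigma=C+\frac{Cd\,d^\top C}{\rho\gamma-d^\top Cd}
       =\Big(C^{-1}-\frac{dd^\top}{\rho\gamma}\Big)^{-1},
 \qquad
 C^{-1}=\diag(p)^{-1}+\frac{\one\one^\top}{p_0(\gamma)},
\]
and $1/p_0(\gamma)=g(\gamma)$. \qed

\subsection{Proof of Theorem~\ref{th:devcrit}}

Use case (b), and note that $n\delta_n^j=n^{1-j/(\theta+1)}\to\infty$ for
$1\le j\le\theta$. Given $U_n=u$, the variable $N_j$ is binomial with
parameters $n$ and $p_j(\delta_nu)$. By \eqref{eq:small}, the conditional mean
of $N_j/(n\delta_n^j)$ tends to $u^j/j!$, and its conditional variance is at
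most $u^j/(n\delta_n^j)\to0$. By Chebyshev's inequality, the conditional law of
the rescaled vector tends to the point mass at $(u^j/j!)_{1\le j\le\theta}$.
Lemma~\ref{lem}(iii) gives the joint limit. The last statement follows because
$U$ has a density. \qed

\subsection{Proof of Theorem~\ref{th:devsuper}}

By \eqref{eq:pi} and Theorem~\ref{th:super}, for each $s\ge0$,
\[
 \P(N_1=s,\ N_j=0\text{ for all }j\ge2)
 =B\binom ns\frac{s!}{(n\rho)^s}\longrightarrow(1-\rho^{-1})\rho^{-s}.
\]
This is the computation that ends the proof in \cite{JP}. No preliminary
reduction is needed: the limits sum to $1$, so the remaining states have
vanishing total probability. \qed

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Take $t_n=\gamma$ and $\delta_n=(n\kappa)^{-1/2}$, where $\gamma$ and $\kappa$
now depend on $n$. The function $t^2\Erl'(t)$ is continuous and positive on
$(0,\infty)$. It is equivalent to $\theta t^{\theta+1}/\theta!$ at $0$ and
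tends to $\theta$ at infinity, so it is at least $c\min(1,t^{\theta+1})$ for
some $c>0$. Also $\gamma^\theta\ge\Erl(\gamma)=1-\rho$ by \eqref{eq:small}.
Hence
\[
 (t_n/\delta_n)^2=n\gamma^2\Erl'(\gamma)
 \ge c\,n(1-\rho)^{(\theta+1)/\theta}\longrightarrow\infty .
\]
Since $\Erl'$ is a rational function with no zero or pole in $(0,\infty)$, the
ratio $t\,\Erl''(t)/\Erl'(t)$ is bounded there. Thus
$\Erl'(s_n)/\Erl'(t_n)\to1$ whenever $s_n/t_n\to1$. By the mean value theorem,
for some $s_n$ between $t_n$ and $t_n+\delta_nu$,
\[
 h_n(u)=u\,\Erl'(s_n)/\Erl'(t_n)\longrightarrow u .
\]
Lemma~\ref{lem}(i) gives $(n\kappa)^{-1/2}f(\gamma)\to(2\pi)^{-1/2}$, which is
\eqref{eq:sub}. \qed

\end{document}
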